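\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\vt}{\vartheta}
\newcommand{\cqfd}{\hfill$\square$\medskip}

\title{Efficiency without regularity: simple tests that are uniformly optimal over all Generalized Inverse Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koudou and Ley constructed tests for the index $p$ of the Generalized Inverse Gaussian (GIG) family that are asymptotically valid and locally maximin at each fixed interior value of the two nuisance parameters. We obtain validity and optimality uniformly over the whole parameter space. This includes the gamma and reciprocal gamma laws, where the Fisher information may be infinite, and all sequences of parameters escaping to infinity. The test statistic comes from a single least-squares regression of log-spacings and involves no Bessel function. For any $\eta>0$ it can be tuned so that its null law is within $O(n^{-1/2+\eta})$ of the standard normal law and its power is within $O(1/\log n)$ of the efficient Gaussian power, for all null values, nuisance parameters and alternatives. No statistic can improve the second rate. The test is globally asymptotically maximin, and nowhere in the parameter space does it lose more than $o(1)$ to the exact uniformly most powerful unbiased test. We also show that the earlier moment-based test has no such uniform guarantee.
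\end{abstract}

{\it Keywords:} Berry--Esseen bounds, GIG distributions, Maximin tests, Sample spacings, Uniform validity

{\it AMS subject classifications}: Primary 62F03; Secondary 62F05, 62G30

\section{Introduction.}

A positive random variable $X$ follows the \emph{generalized inverse Gaussian} (GIG) law with parameter $\vt=(p,a,b)$ if its density is proportional to
$$x^{p-1}e^{-(ax+b/x)/2},\qquad x>0.$$
This function is integrable exactly when $\vt$ belongs to
$$\Theta:=\{a>0,\ b>0\}\cup\{p>0,\ a>0,\ b=0\}\cup\{p<0,\ a=0,\ b>0\}.$$
The two boundary pieces are the gamma and reciprocal gamma laws. The values $p=-1/2$ and $p=1/2$ give the inverse Gaussian (IG) and reciprocal inverse Gaussian laws, so choosing among sub-models leads to testing $\mathcal H_0:p=p_0$ with $a$ and $b$ unspecified. J\o rgensen (1982) is the standard account of the family.

Koudou and Ley (2014) test $\mathcal H_0$ with an efficient score in which $a$ and $b$ are replaced by moment estimators. Their main result (Theorem 3.1 of the arXiv version) has three parts: for fixed $a,b>0$, the statistic is asymptotically standard normal under the null, it has the efficient shift under contiguous alternatives, and the test is locally asymptotically maximin. The sample size needed for these approximations depends on the unknown $(a,b)$. This dependence cannot be removed: for every $n\geq3$, their moment estimators fail to exist with probability arbitrarily close to one at some points of the null hypothesis (Proposition \ref{MM} below).

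Several other results bear on the problem. As in any multiparameter exponential family, a uniformly most powerful unbiased (UMPU) test exists (Lehmann and Romano 2005, Section 4.4). Its critical values require the conditional law of $\sum\log X_i$ given $(\sum X_i,\sum 1/X_i)$. Ebner \emph{et al.} (2025) derive explicit efficient estimators from Stein identities, at a fixed interior parameter of a regular model. Yoshida and Yoshida (2022) treat the GIG maximum likelihood estimator at a fixed gamma law. General procedures that remain valid near a boundary are due to Ketz (2018) and, most recently, Shedden and Ekvall (2026). They rest on asymptotic normality of an unconstrained estimator or of the full standardized score. This fails in the GIG family, because the score for $b$ has infinite variance at gamma laws with $p\leq2$. We know of no earlier efficiency result that is uniform over $\Theta$.

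We prove such a result, with rates, for a test that is also simpler to compute. The log-density of $\log X$ is linear in $1,\log x,x,1/x$, and the coefficient of $\log x$ is $p$. We estimate this coefficient by least squares from log-spacings. The ingredients of this construction are known. Fitting an exponential family by regression, without its normalizing constant, is the method of Lindsey (1974); see also Efron and Tibshirani (1996). Least squares on log-spacings was used for tail exponents by Feuerverger and Hall (1999). Spacings of growing order give efficient estimators in regular models (Ekstr\"om \emph{et al.} 2020). Our contribution is the uniform theory. It uses the log-concavity of the law of $\log X$ in place of local asymptotic normality.

Section \ref{sec:est} introduces the estimator and its uniform Berry--Esseen bound. Section \ref{sec:test} contains the test and the main theorem. Section \ref{sec:edge} shows that the moment-based test is not uniformly valid and that our rate for the power is optimal. Open questions are listed in Section \ref{sec:future}, and all proofs are in the Appendix.

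\section{A least-squares estimator and its uniform asymptotic normality.}\label{sec:est}

Let $X_1,\dots,X_n$ be i.i.d. GIG with parameter $\vt\in\Theta$, with joint law $\Prob_\vt$ and order statistics $X_{(1)}<\dots<X_{(n)}$. Define the \emph{efficient information} for $p$ by
$$\Gamma(\vt):=\inf_{c_0,c_1,c_2\in\R}\E_\vt\big(\log X-c_0-c_1X-c_2/X\big)^2 .$$
For $a,b>0$ this is the quantity $\Gamma^{eff}_{p,p}(\vt)$ of Koudou and Ley. It is positive and finite on all of $\Theta$. In fact, by (\ref{order}) below, it is within absolute constant factors of $\min(v,v^3)$, where $v={\rm Var}_\vt(\log X)$.

The estimator depends on a block length $m$ and a trimming index $r$.\medskip

{\sc Assumption A.} \emph{For a fixed constant $K\geq1$, the positive integers $m$ and $r$ satisfy $K^{-1}\log^2n\leq m\leq Kr^{2/3}$ and $m\leq r\leq n/10$.}\medskip

Put $k:=\lfloor(n+1-2r)/m\rfloor$ and $Y_j:=\log X_{(r+jm)}$ for $0\leq j\leq k$, and set
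$$D_j:=Y_j-Y_{j-1},\qquad M_j:=(Y_{j-1}+Y_j)/2,\qquad 1\leq j\leq k.$$
Let $\hat p$ be the coefficient of $M_j$ in the ordinary least-squares regression of $-\log D_j$ on $1,M_j,\exp(M_j),\exp(-M_j)$. Thus, if ${\bf e}=(e_1,\dots,e_k)$ is the residual vector of $(M_j)$ on the other three regressors,
$$\hat p=-\frac{\sum_je_j\log D_j}{\|{\bf e}\|^2}.$$
We also set
$$\hat\Gamma:=\frac{\|{\bf e}\|^2}{n\sigma_m^2},\qquad \sigma_m^2:=\frac{\pi^2}6-\sum_{i=1}^{m-1}\frac1{i^2}.$$
Here $\sigma_m^2\in[m^{-1},m^{-1}+m^{-2}]$ is the variance of the logarithm of a gamma variable of shape $m$. Almost surely ${\bf e}\neq0$, because $k\geq8$ and $y-c_0-c_1e^y-c_2e^{-y}$ has at most three zeros.

\begin{theor}\label{est}
There is a constant $C_0$, depending only on $K$, with the following property. Let Assumption A hold and put
$$\delta_n:=(\log n)^{C_0}\sqrt{m/r},\qquad \gamma_n:=\delta_n+\frac{C_0}{\log(n/r)}.$$
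Then, for every $\vt\in\Theta$,
$$\sup_{x\in\R}\Big|\Prob_\vt\Big(\sqrt{n\hat\Gamma}\,(\hat p-p)\leq x\Big)-\Phi(x)\Big|\leq\delta_n,\qquad
\Prob_\vt\Big(\Big|\frac{\hat\Gamma}{\Gamma(\vt)}-1\Big|>\gamma_n\Big)\leq\delta_n,$$
where $\Phi$ is the standard normal distribution function.
\end{theor}

For example, for any $\eta\in(0,1/2)$, the choice $m=\lceil\log^2n\rceil$, $r=\lceil n^{1-\eta}\rceil$ gives
\begin{equation}\label{tuning}
\delta_n=O(n^{-1/2+\eta}),\qquad\gamma_n=O(1/\log n).
\end{equation}
With $r=\lfloor n/\log n\rfloor$ instead, $\delta_n$ is $n^{-1/2}$ up to logarithmic factors, and $\gamma_n$ still tends to zero.

\section{Construction of uniformly efficient testing procedures.}\label{sec:test}

Fix $\alpha\in(0,1)$ and write $z_\alpha:=\Phi^{-1}(1-\alpha)$. The proposed test $\phi^{(n)}_{p_0}$ rejects $\mathcal H_0:p=p_0$ in favor of $p\neq p_0$ when $|Q^{(n)}_{p_0}|>z_{\alpha/2}$, where
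$$Q^{(n)}_{p_0}:=\sqrt{n\hat\Gamma}\,(\hat p-p_0).$$
We measure the distance from $\vt$ to the null, and the corresponding Gaussian power, by
$$\tau_{p_0}(\vt):=\sqrt{n\Gamma(\vt)}\,(p-p_0),\qquad \pi_\alpha(\tau):=\Phi(\tau-z_{\alpha/2})+\Phi(-\tau-z_{\alpha/2}).$$
A test is \emph{unbiased at level $\alpha$} if its rejection probability is at most $\alpha$ when $p=p_0$ and at least $\alpha$ otherwise.

\begin{theor}\label{main}
Let Assumption A hold.
\begin{itemize}
\item[(i)] For every $p_0\in\R$ and every $\vt\in\Theta$ with $p=p_0$,
$$\sup_x\big|\Prob_\vt(Q^{(n)}_{p_0}\leq x)-\Phi(x)\big|\leq\delta_n .$$
\item[(ii)] There is a constant $C$, depending only on $K$, such that for all $p_0,x\in\R$ and all $\vt\in\Theta$,
$$\big|\Prob_\vt(Q^{(n)}_{p_0}\leq x)-\Phi\big(x-\tau_{p_0}(\vt)\big)\big|\leq C(1+|x|)\gamma_n .$$
\end{itemize}
Now fix $p_0$ and suppose that $\gamma_n\to0$.
\begin{itemize}
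\item[(iii)] The test is globally asymptotically maximin: for every $t>0$, and all tests $\phi_n$ with $\limsup_n\E_\vt\phi_n\leq\alpha$ at each null point,
$$\limsup_{n\to\infty}\ \inf_{|\tau_{p_0}(\vt)|\geq t}\E_\vt\phi_n\ \leq\ \pi_\alpha(t)\ =\ \lim_{n\to\infty}\ \inf_{|\tau_{p_0}(\vt)|\geq t}\E_\vt\phi^{(n)}_{p_0}.$$
\item[(iv)] For all tests $\phi_n$ that are unbiased at level $\alpha$, and in particular for the exact UMPU tests,
$$\limsup_{n\to\infty}\ \sup_{\vt\in\Theta}\big(\E_\vt\phi_n-\E_\vt\phi^{(n)}_{p_0}\big)\leq0 .$$
\end{itemize}
\end{theor}

For fixed $a,b>0$ and $p=p_0+\tau_1/\sqrt n$, we have $\tau_{p_0}(\vt)\to\tau_1\sqrt{\Gamma(p_0,a,b)}$, which is the shift found by Koudou and Ley. The upper bound in (iii) is proved with alternatives within $O(n^{-1/2})$ of an arbitrary interior null point, so the test is locally maximin as well. All three conclusions of their theorem therefore hold for $\phi^{(n)}_{p_0}$. Part (iv) adds that the test is efficient at each alternative, including the non-regular ones, and not only in the worst case.

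By (i), the rejection probability is within $2\delta_n$ of $\alpha$ on the whole null hypothesis. Likewise, the interval $\hat p\pm z_{\alpha/2}(n\hat\Gamma)^{-1/2}$ has coverage within $2\delta_n$ of $1-\alpha$ on all of $\Theta$. By (ii), the power is $\pi_\alpha(\tau_{p_0}(\vt))+O(\gamma_n)$, and the one-sided tests have powers $\Phi(\pm\tau_{p_0}(\vt)-z_\alpha)+O(\gamma_n)$, uniformly in $p_0$ and $\vt$. A single regression serves all null values, among them the IG hypothesis $p_0=-1/2$.

\section{Two obstructions at the edges of the GIG model.}\label{sec:edge}

For general $p_0$, Koudou and Ley estimate $\sqrt{b/a}$, following Fitzgerald (2000), by the square root of
$$\hat\eta^2_{\rm MM}:=\frac{\bar X_{-1}s_1^2-\bar X(\bar X\bar X_{-1}-1)}{\bar Xs_{-1}^2-\bar X_{-1}(\bar X\bar X_{-1}-1)} .$$
Here $\bar X,s_1^2$ and $\bar X_{-1},s_{-1}^2$ are the empirical means and variances (with divisor $n$) of the $X_i$ and of the $1/X_i$.

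\begin{Prop}\label{MM}
Fix $n\geq3$ and $p_0\in\R$. Under $\Prob_{(p_0,\omega,\omega)}$, $\hat\eta^2_{\rm MM}\to-1$ in probability as $\omega\to\infty$.
\end{Prop}

Their statistic is then undefined with probability tending to one, so it cannot satisfy Theorem \ref{main}(i) with any $\delta_n\to0$. (For $p_0=\pm1/2$ they use different estimators, which the proposition does not concern.)

The second obstruction applies to every procedure. It arises at the gamma law of shape $2$, where $1/X$ just fails to have a variance.

\begin{Prop}\label{sharp}
For every $x\in\R$ there is $c>0$ such that, for all large $n$ and every statistic $T$,
$$\sup_{\vt\in\Theta}\big|\Prob_\vt(T\leq x)-\Phi\big(x-\tau_2(\vt)\big)\big|\geq\frac c{\log n}.$$
\end{Prop}

With the tuning that gives (\ref{tuning}), the rate in Theorem \ref{main}(ii) is therefore the best possible.

\section{Future research.}\label{sec:future}

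We have not optimized $C_0$ or studied the test by simulation, so the choice of $m$ and $r$ in small samples remains to be investigated. Part (iv) of Theorem \ref{main} is proved for fixed $p_0$ and without a rate. We also do not know whether one explicit statistic can have both a null error of order $n^{-1/2}$ and a power error of order $1/\log n$, uniformly over $\Theta$.

\appendix
\section{Appendix.}

The letters $c,C$ denote positive constants that may change from line to line. Up to the end of the proof of Theorem \ref{main}(ii), they depend at most on $K$. We write $A\asymp B$ for $cB\leq A\leq CB$, and $A\lesssim B$ for $A\leq(\log n)^CB$.\medskip

\noindent{\sc Preliminaries.}
Rescaling $X$ changes none of $p,\Gamma,\hat p,\hat\Gamma$, so we assume that $\log X$ has median $0$. Let $f$ be its density and $q$ its quantile function. The function
$$\ell(y):=\log f(y)={\rm const}+py-(ae^y+be^{-y})/2$$
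is concave. Hence $I:=f\circ q=1/q'$ is concave on $(0,1)$, since $I'=\ell'\circ q$; this is a standard property of log-concave laws (Bobkov 1996). Write $\bar u:=\min(u,1-u)$. Concavity and positivity give $|I'|\leq I/\bar u$ and $2\bar uI(1/2)\leq I(u)\leq2I(1/2)$. With $s:=1/I(1/2)$ and $z(u):=q(u)/s$, we obtain
\begin{equation}\label{lc}
|(\log q')'(u)|\leq\frac1{\bar u},\qquad\frac12\leq z'(u)\leq\frac1{2\bar u},\qquad e^{2|z(u)|}\leq\frac1{2\bar u}.
\end{equation}
In particular ${\rm Var}(\log X)\asymp s^2$. The last two bounds in (\ref{lc}) hold for any log-concave density. They give the usual fact that a centered variable $\xi$ with a log-concave density and variance at most $1$ satisfies
\begin{equation}\label{subexp}
\E e^{c|\xi|}\leq C,\qquad \E e^{t\xi}\leq e^{Ct^2}\quad(|t|\leq c).
\end{equation}

In the variable $z=y/s$, define
$$(B_0,B_1,B_2,B_3):=\begin{cases}\Big(1,\ \dfrac{\sinh sz}s,\ \dfrac{\cosh sz-1}{s^2},\ \dfrac{\sinh sz-sz}{s^3}\Big)&\text{if }s\leq1/2,\\[3mm]
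(1,\ e^{-sz},\ e^{sz},\ z)&\text{if }s>1/2.\end{cases}$$
In both cases $B_0,B_1,B_2$ span $\mathcal N:={\rm span}(1,e^y,e^{-y})$. Modulo $\mathcal N$, the function $y$ equals $-s^3B_3$ in the first case and $sB_3$ in the second. When $s>1/2$ we call $B_1$ and $B_2$ \emph{exponential}. All the other $B_l$ are called \emph{tame}; they satisfy
\begin{equation}\label{tame}
|B_l(z)|+|B_l'(z)|\leq Ce^{3|z|/4}.
\end{equation}
Every $B_l$ has at most two monotone pieces. Fix the intervals $J_1=[-\frac18,-\frac3{32}]$, $J_2=[-\frac1{16},-\frac1{32}]$, $J_3=-J_2$ and $J_4=-J_1$.

\begin{lem}\label{basis}
Let $\nu$ be a measure with $\nu(J_i)\geq c$ for all $i$ and $\int e^{3|z|/2}d\nu\leq C$. Then every $\chi=\sum_lc_lB_l$ satisfies, in $L^2(\nu)$ and with $0\cdot\infty=0$,
$$\sum_l|c_l|(1+\|B_l\|)\leq C\|\chi\| .$$
If the $\|B_l\|$ are finite, the orthogonal projection $\Pi$ onto $\mathcal N$ satisfies
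\begin{equation}\label{proj}
\|\Pi w\|\leq C\max_{l\leq2}|\langle B_l,w\rangle|/\|B_l\| .
\end{equation}
\end{lem}

\noindent{\sc Proof.}
Choose $z_i\in J_i$ with $|\chi(z_i)|\leq C\|\chi\|$. By Rolle's theorem a nontrivial combination of the $B_l$ has at most three zeros, so the matrix $(B_l(z_i))$ is invertible. For $s\leq1/2$ it extends continuously and invertibly to $s=0$, where $B_l=z^l/l!$. For $s\geq1/2$, consider the matrix with rows $(1,e^{-s(z_i-z_1)},e^{s(z_i-z_4)},z_i)$. It extends continuously and invertibly to $s=\infty$, where its middle columns are the first and last unit vectors. By compactness the inverses are bounded. Since $z_1<0<z_4$, we get $\sum|c_l|\leq C\|\chi\|$ in both cases.

Tame functions have $\|B_l\|\leq C$. For exponential ones, one of $e^{\pm sz}$ is at most $1$ at each $z$, so $|c_lB_l(z)|\leq|\chi(z)|+C\|\chi\|(1+|z|)$. This proves the first claim. For (\ref{proj}), apply it to $\Pi w=\sum_{l\leq2}c_lB_l$ and use $\|\Pi w\|^2=\sum c_l\langle B_l,w\rangle$.\cqfd

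We regard functions of $z$ also as functions of $u\in(0,1)$, through $z(u)$. By (\ref{lc}), the lemma applies to Lebesgue measure on any $u$-interval containing $[1/4,3/4]$. It follows that
\begin{equation}\label{order}
\Gamma\asymp\min(s^2,s^6).
\end{equation}
Let $\zeta$ be the residual of $q$ on $\mathcal N\cap L^2(0,1)$, divided by $\sqrt\Gamma$. This is the standardized efficient score. We have $\zeta=\sum c_lB_l$ with $|c_l|(1+\|B_l\|)\leq C$, and
\begin{equation}\label{point}
\big(c_lB_l(z(u))\big)^2\leq C/\bar u .
\end{equation}
For tame terms this follows from (\ref{lc}) and (\ref{tame}). For exponential terms, monotonicity gives $\bar uB_l^2\leq\|B_l\|^2$.

The next lemma bounds the information lost by trimming.

\begin{lem}\label{trim}
Let $0<\varepsilon\leq1/10$ and $A=[\varepsilon_1,1-\varepsilon_2]$ with $\varepsilon_1,\varepsilon_2\in[\varepsilon,2\varepsilon]$. Put $\Gamma_A:=\min_{\chi\in\mathcal N}\int_A(q-\chi)^2du$. Then
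$$\int_{A^c}\zeta^2du\leq\frac C{\log(1/\varepsilon)},\qquad\frac{\Gamma_A}\Gamma\geq1-\frac C{\log(1/\varepsilon)}.$$
\end{lem}

\noindent{\sc Proof.}
Let $L:=\log(1/(2\varepsilon_1))\asymp\log(1/\varepsilon)$. We have $\Gamma_A/\Gamma=\int_A\zeta^2-\|\Pi\zeta\|^2$, with projection and norm taken in $L^2(A)$. By (\ref{proj}), it suffices to prove
\begin{equation}\label{goal}
c_l^2\int_{A^c}B_l^2\leq\frac CL\quad(l\leq3),\qquad\frac{(\int_A\zeta B_l)^2}{\int_AB_l^2}\leq\frac CL\quad(l\leq2).
\end{equation}
For tame $B_l$ we have $\int_{A^c}B_l^2\leq C\varepsilon^{1/4}$ and $\int_AB_l^2\geq c$. If $l\leq2$, also $\int_A\zeta B_l=-\int_{A^c}\zeta B_l$. The Cauchy--Schwarz inequality then gives (\ref{goal}).

By symmetry, it remains to treat $g:=B_1=e^{-q}$ for $s>1/2$. Put $\zeta_1:=\zeta-c_1g$ and
$$\lambda:=\int_Ag^2,\quad\lambda':=\int_{A^c}g^2,\quad\mu:=\int_A\zeta_1g,\quad\mu':=\int_{A^c}\zeta_1g,$$
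where $\mu'$ is used only if $\lambda'<\infty$. Since $B_1B_2=1$, we have $|\zeta_1g|\leq C(1+|z|)g+C$. We claim that
\begin{equation}\label{key}
\frac{\mu^2}\lambda\cdot\frac{\lambda'}{\lambda+\lambda'}\leq\frac CL,
\end{equation}
where the second factor is read as $1$ if $\lambda'=\infty$.

For $t\geq0$, put $u=e^{-t}/2$ and $H(t):=ug(u)^2$. Then $(\log H)'=-1+2u/I(u)$. This is nonincreasing in $t$, because $I(u)/u$ is nonincreasing in $u$. So $H$ is log-concave. Let $\lambda_0:=\int_0^LH$ and $\lambda_0':=\int_L^\infty H$. Since $g\geq1$ on $(0,1/2]$ and $g\leq1$ on $[1/2,1)$, we have $\lambda\geq\lambda_0\geq1/4$ and $\lambda'\leq\lambda_0'+2\varepsilon\leq3\lambda_0'$. For the same reason,
$$\mu^2\leq C\Big(\int_0^L(1+t)e^{-t/2}\sqrt{H}\,dt\Big)^2\leq C\int_0^Le^{-t/2}H\,dt\leq C\sup_{t\leq L/2}H(t)+Ce^{-L/4}\lambda_0 .$$
Thus (\ref{key}) follows once we show that
$$\frac{H(t)}{\lambda_0}\cdot\frac{\lambda_0'}{\lambda_0+\lambda_0'}\leq\frac2L\qquad(t\leq L/2).$$
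If $\lambda_0'=\infty$, then $H$ is nondecreasing and $\lambda_0\geq H(t)L/2$. Otherwise put $x:=H(t)/(\lambda_0+\lambda_0')$. The normalized density $H/(\lambda_0+\lambda_0')$ is log-concave, so its hazard rate is nondecreasing and is at least $x$ on $[t,\infty)$. Hence $\lambda_0'/(\lambda_0+\lambda_0')\leq e^{-xL/2}$ and $x\lambda_0'/\lambda_0\leq x/(e^{xL/2}-1)\leq2/L$. This proves (\ref{key}).

If $\lambda'=\infty$, then $c_1=0$ and (\ref{goal}) reduces to (\ref{key}). If $\lambda'<\infty$, orthogonality of $\zeta$ and $g$ gives
$$c_1=-\frac{\mu+\mu'}{\lambda+\lambda'},\qquad\int_A\zeta g=\frac{\mu\lambda'-\mu'\lambda}{\lambda+\lambda'} .$$
Each quantity in (\ref{goal}) is then at most twice the left side of (\ref{key}) plus $2\mu'^2/(\lambda+\lambda')$. By Cauchy--Schwarz, $\mu'^2\leq C\varepsilon^{1/2}\lambda'+C\varepsilon^2$, which finishes the proof.\cqfd

Write $Y_j=q(U_j)$. The uniform order statistics $U_j$ can be represented as
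$$U_j=\frac{G_0+\dots+G_j}{G_0+\dots+G_{k+1}},$$
where the $G_j$ are independent standard gamma variables with shapes $r,m,\dots,m$ and $n+1-r-km\in[r,r+m)$. The variables
$$\xi_j:=-(\log G_j-\E\log G_j)/\sigma_m,\qquad1\leq j\leq k,$$
are i.i.d., standardized, and have a log-concave density. They will be the regression errors. The design depends on them, and the next lemma controls this dependence.

Below, ``w.h.p.'' means outside an event of probability at most $C/n$. Norms of vectors in $\R^k$ are Euclidean unless indicated, and $V(d):=\|d\|+\sum_{j\geq2}|d_j-d_{j-1}|$. By (\ref{subexp}), each deterministic $w$ satisfies $|\langle w,\xi\rangle|\lesssim\|w\|$ w.h.p.

\begin{lem}\label{mart}
Suppose that $d_j$ is a function of $(U_0,\dots,U_j)$ for all $j$, or a function of $(U_{j-1},\dots,U_k)$ for all $j$. Let $N>0$ be deterministic. Then, w.h.p., $V(d)\leq N$ implies $|\langle d,\xi\rangle|\lesssim N$.
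\end{lem}

\noindent{\sc Proof.}
The two cases are symmetric, and we take the first. Let $T_j:=G_j+\dots+G_{k+1}$. The beta variable $G_j/T_j=(U_j-U_{j-1})/(1-U_{j-1})$ is independent of $(G_0,\dots,G_{j-1},T_j)$, hence of $(U_0,\dots,U_{j-1})$. Let $\tilde\xi_j$ be the centered version of $-\log(G_j/T_j)/\sigma_m$. It has a log-concave density and variance at most $1$. The difference $\xi_j-\tilde\xi_j$ is the centered version of $-(\log T_j)/\sigma_m$. It has a log-concave density and variance at most $2/(k+1-j)$. By (\ref{subexp}), w.h.p. $\|\xi-\tilde\xi\|+\|\tilde\xi\|_\infty\lesssim1$.

With $d_0:=0$,
$$\langle d,\xi\rangle=\langle d,\xi-\tilde\xi\rangle+\sum_j(d_j-d_{j-1})\tilde\xi_j+\sum_jd_{j-1}\tilde\xi_j .$$
When $V(d)\leq N$, the first two terms are $\lesssim N$ in absolute value, and the last one equals the martingale sum $Z:=\sum_jd_{j-1}1\{\sum_{i<j}d_i^2\leq N^2\}\tilde\xi_j$. Applying (\ref{subexp}) conditionally shows that the usual exponential process is a supermartingale, so $\E e^{\pm cZ/N}\leq C$. Hence $|Z|\lesssim N$ w.h.p.\cqfd

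\noindent{\sc Proof of Theorem \ref{est}.}
Put $\rho:=r/m$, $h:=m/(n+1)$, $\varepsilon:=\rho h\leq1/10$ and $u_j:=\varepsilon+jh$. Then $hk\in[1/2,1]$ and $1-u_k\in[\varepsilon,\varepsilon+h)$. The theorem is trivial when $\delta_n\geq1$. Taking $C_0$ large, we may therefore assume that $n$ is large and that $\rho$ exceeds any prescribed power of $\log n$. A superscript $\circ$ marks the deterministic quantity obtained by replacing each $U_j$ with $u_j$.\medskip

\noindent\underline{Step 1: concentration of the order statistics}\smallskip

A standard gamma variable $G$ of shape $N\geq m$ satisfies $|G/N-1|\leq4\sqrt{(\log n)/N}$ with probability at least $1-2n^{-4}$, by Chernoff's bound. Apply this to all sums of consecutive $G_j$ and use $m\geq K^{-1}\log^2n$. W.h.p., for all $j$ and all $i<j$,
\begin{equation}\label{good}
|U_j-u_j|\leq\rho^{-1/2}\bar u_j,\qquad\Big|\frac{U_j-U_i}{u_j-u_i}-1\Big|\leq\frac1{2\sqrt{j-i}} .
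\end{equation}
We work on this event. By (\ref{lc}), $|M_j-M_j^\circ|/s\leq\rho^{-1/2}$ and $e^{3|M_j|/(2s)}\leq C\bar u_j^{-3/4}$. All gaps $U_j-U_{j-1}$ are at most $2h$. So Lemma \ref{basis} applies to the measure with mass $h$ at each $M_j/s$, and to its deterministic version.

The increasing affine map from $[u_i,u_j]$ onto $[U_i,U_j]$ moves each $u$ by at most $\rho^{-1/2}\bar u$, because $\bar u$ is concave. By (\ref{lc}), it changes $\log q'$ by at most $2\rho^{-1/2}$. Consequently
\begin{equation}\label{ratio}
\frac{Y_j-Y_i}{Y_j^\circ-Y_i^\circ}\in[1/3,3],\qquad\Big|\frac{Y_j-Y_i}{Y_j^\circ-Y_i^\circ}-1\Big|\leq C\big((j-i)^{-1/2}+\rho^{-1/2}\big).
\end{equation}

\noindent\underline{Step 2: the regression equation}\smallskip

Let $R_j:=\log\{(U_j-U_{j-1})/(D_jf(M_j))\}$. Up to a term not depending on $j$, we have $-\log D_j=\ell(M_j)+\sigma_m\xi_j+R_j$. Since $\ell(y)-py\in\mathcal N$,
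\begin{equation}\label{pivot}
\sqrt{n\hat\Gamma}(\hat p-p)=\frac{\langle{\bf e},\xi\rangle}{\|{\bf e}\|}+\frac{\langle{\bf e},R\rangle}{\sigma_m\|{\bf e}\|}.
\end{equation}
Now $U_j-U_{j-1}=\int_{Y_{j-1}}^{Y_j}e^\ell$. Comparing $\ell$ with its tangent at $M_j$ and using $0\leq\log(\sinh x/x)\leq x^2$, we get
$$|R_j|\leq\big(D_j\ell'(M_j)\big)^2+D_j\big(\ell'(Y_{j-1})-\ell'(Y_j)\big).$$
By (\ref{lc}) and (\ref{good}), $D_j\leq Ch/I(u)$ for every $u\in[U_{j-1},U_j]$. Also $\ell'\circ q=I'$, $|I'/I|\leq1/\bar u$ and $-I''/I\leq-(I'/I)'$. Therefore
\begin{equation}\label{rem}
\|R\|_1\leq C\sum_j\frac{h^2}{\bar u_j^2}+Ch\int_{U_0}^{U_k}\frac{-I''}I\leq\frac C\rho .
\end{equation}

\noindent\underline{Step 3: the columns of the design}\smallskip

Let $v_l:=(B_l(M_j/s))_{j\leq k}$. If $B_l$ is exponential, we divide $v_l$ and $v_l^\circ$ by their respective largest entries. Set $N_l:=\sqrt{k/\rho}$ in the tame case and $N_l:=1+\rho^{-1/2}\|v_l^\circ\|$ in the exponential case. We claim that, for all $w\in\R^k$,
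\begin{gather}
V(v_l-v_l^\circ)+\|v_l^\circ\|_\infty\lesssim N_l\lesssim\|v_l^\circ\|\lesssim\|v_l\|,\label{col1}\\
|\langle v_l-v_l^\circ,w\rangle|\lesssim\|v_l^\circ\|\big(\|w\|_\infty+\rho^{-1/2}\|w\|\big).\label{col2}
\end{gather}
In the tame case, Lemma \ref{basis}, (\ref{tame}) and Step 1 give $\|v_l\|\asymp\|v_l^\circ\|\asymp\sqrt k$ and $\|v_l-v_l^\circ\|\leq CN_l$. Both vectors have at most two monotone pieces and entries bounded by $C\varepsilon^{-3/8}\leq CN_l$. The claims follow.

In the exponential case take $l=1$; the case $l=2$ is symmetric. The entries are $g_j=e^{-t_j}$, where
$$t_j:=M_j-M_1=\tfrac12\{(Y_{j-1}-Y_0)+(Y_j-Y_1)\}.$$
By (\ref{ratio}), $|t_j-t_j^\circ|\leq C(j^{-1/2}+\rho^{-1/2})\min(t_j,t_j^\circ)$. Since $te^{-t}\leq(e^{-t}+1/n)\log n$ for $t\geq0$,
$$|g_j-g_j^\circ|\lesssim(j^{-1/2}+\rho^{-1/2})(g_j+g_j^\circ+1/n).$$
The entries lie in $(0,1]$, so $\|v_1-v_1^\circ\|\lesssim1+\rho^{-1/2}(\|v_1\|+\|v_1^\circ\|)$. Both norms are at least $1$ and $\rho$ is large, whence $\|v_1\|\lesssim\|v_1^\circ\|\lesssim\|v_1\|$. As both vectors are monotone, (\ref{col1}) follows. The last display and Cauchy--Schwarz give (\ref{col2}).

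Each $v_l-v_l^\circ$ satisfies one of the two hypotheses of Lemma \ref{mart}: the second for exponential $B_2$, the first otherwise. Hence, w.h.p.,
\begin{equation}\label{noise}
|\langle v_l-v_l^\circ,\xi\rangle|\lesssim N_l,\qquad|\langle v_l,\xi\rangle|\lesssim\|v_l\| .
\end{equation}

\noindent\underline{Step 4: the deterministic residual}\smallskip

Write $w^\circ:={\bf e}^\circ/\|{\bf e}^\circ\|=\sum_l\beta_lv_l^\circ$. Lemma \ref{basis} gives $|\beta_l|\,\|v_l^\circ\|\leq C$. We claim that
\begin{equation}\label{coef}
|\beta_l|N_l\lesssim\rho^{-1/2}.
\end{equation}
This is immediate in the tame case. In the exponential case, with $l=1$ again, we need $|\beta_1|\lesssim\rho^{-1/2}$. Put $d:=hq'(\varepsilon)$. On $[\varepsilon,3\varepsilon]$, $q'$ is within a factor $3$ of $q'(\varepsilon)$, so
$$(j-1)d/3\leq t_j^\circ\leq3(j-1)d\qquad(j\leq2\rho).$$
If $\rho d\leq6\log n$, then $\|v_1^\circ\|^2\geq c\rho/\log n$, which suffices. Otherwise $g_j^\circ\leq n^{-2}$ for $j\geq\lceil\rho\rceil+1$, and thus
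$$\|v_1^\circ\|_1\leq C(1+1/d)\leq C\|v_1^\circ\|^2,\qquad\langle v_1^\circ,v_2^\circ\rangle=kg_k^\circ\leq1/n.$$
The normal equation $\langle w^\circ,v_1^\circ\rangle=0$ gives
$$|\beta_1|\,\|v_1^\circ\|^2\leq\|v_1^\circ\|_1\,\|\beta_0v_0^\circ+\beta_3v_3^\circ\|_\infty+|\beta_2|/n\leq C\rho^{-1/2}\|v_1^\circ\|^2 .$$
This proves (\ref{coef}). By (\ref{col1}), it implies $\|w^\circ\|_\infty\lesssim\rho^{-1/2}$.\medskip

\noindent\underline{Step 5: the normal approximation}\smallskip

Let $w:=\sum_l\beta_lv_l$, and let $\Pi$ be the projection onto the span of $v_0,v_1,v_2$. The coefficient $\beta_3$ equals $-s^3/\|{\bf e}^\circ\|$ or $s/\|{\bf e}^\circ\|$, according to the basis in use. Hence ${\bf e}/\|{\bf e}^\circ\|=w-\Pi w$. By (\ref{col1}), (\ref{noise}) and (\ref{coef}),
$$\|w-w^\circ\|+|\langle w-w^\circ,\xi\rangle|\lesssim\rho^{-1/2}.$$
For $l\leq2$, (\ref{col2}) gives $|\langle v_l,w^\circ\rangle|=|\langle v_l-v_l^\circ,w^\circ\rangle|\lesssim\rho^{-1/2}\|v_l\|$. So (\ref{proj}) yields $\|\Pi w\|\lesssim\rho^{-1/2}$ and, with (\ref{noise}), $\|\Pi\xi\|\lesssim1$. Using $\langle\Pi w,\xi\rangle=\langle\Pi w,\Pi\xi\rangle$, we obtain w.h.p.
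\begin{equation}\label{close}
\Big\|\frac{\bf e}{\|{\bf e}^\circ\|}-w^\circ\Big\|+\Big|\frac{\langle{\bf e},\xi\rangle}{\|{\bf e}^\circ\|}-\langle w^\circ,\xi\rangle\Big|\lesssim\rho^{-1/2},\qquad|\langle w^\circ,\xi\rangle|\lesssim1 .
\end{equation}
In particular $\|{\bf e}\|_\infty/\|{\bf e}\|\lesssim\rho^{-1/2}$. Assumption A gives $\sigma_m^{-1}\leq\sqrt m\leq C\rho$, so by (\ref{rem}) the last term of (\ref{pivot}) is $\lesssim\rho^{-1/2}$ in absolute value. Thus, w.h.p.,
$$\big|\sqrt{n\hat\Gamma}(\hat p-p)-\langle w^\circ,\xi\rangle\big|\lesssim\rho^{-1/2}.$$
By the Berry--Esseen theorem for independent summands, the distribution function of $\langle w^\circ,\xi\rangle$ is within $C\sum|w_j^\circ|^3\leq C\|w^\circ\|_\infty\lesssim\rho^{-1/2}$ of $\Phi$. This proves the first assertion.\medskip

\noindent\underline{Step 6: the information}\smallskip

Write $M_j^\circ=q(u_j^*)$ with $u_j^*\in[u_{j-1},u_j]$. A Riemann sum of mesh $h$ differs from the integral by at most $h$ times the total variation of the integrand. By (\ref{point}), $\zeta^2$ has variation at most $C/\varepsilon$ on $[u_0,u_k]$. The minimizing property of ${\bf e}^\circ$ therefore gives
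$$h\|{\bf e}^\circ\|^2\leq\Gamma h\sum_j\zeta(u_j^*)^2\leq\Gamma(1+C/\rho).$$
Conversely, $w_j^\circ=\chi(u_j^*)$ for a function $\chi\in q/\|{\bf e}^\circ\|+\mathcal N$. By (\ref{coef}), each of its four terms is $\lesssim\rho^{-1/2}$ in absolute value on $[u_1^*,u_k^*]$. So $\chi^2$ has variation $\lesssim1/\rho$ there. With $A=[u_1,u_{k-1}]$,
$$\Gamma_A\leq\|{\bf e}^\circ\|^2\int_A\chi^2\leq h\|{\bf e}^\circ\|^2\big(1+(\log n)^C/\rho\big).$$
Combine these two bounds with Lemma \ref{trim}, with (\ref{close}), and with $1/(n\sigma_m^2)=h(1+O(1/m))$. W.h.p., $|\hat\Gamma/\Gamma-1|\leq(\log n)^C\rho^{-1/2}+C/\log(n/r)$.\cqfd

\noindent{\sc Proof of Theorem \ref{main}.}
Part (i) is contained in Theorem \ref{est}.

For Part (ii) we may assume $\gamma_n\leq1/2$. With $\tau=\tau_{p_0}(\vt)$,
$$Q^{(n)}_{p_0}=\sqrt{n\hat\Gamma}(\hat p-p)+\tau\sqrt{\hat\Gamma/\Gamma}.$$
By Theorem \ref{est}, $\Prob_\vt(Q^{(n)}_{p_0}\leq x)$ lies between $\Phi(x-\tau-\gamma_n|\tau|)-2\delta_n$ and $\Phi(x-\tau+\gamma_n|\tau|)+2\delta_n$. For $\lambda\in[1/2,3/2]$, the derivative of $\lambda\mapsto\Phi(x-\lambda\tau)$ is at most $2\sup_y|y|\Phi'(x-y)\leq C(1+|x|)$ in absolute value. Part (ii) follows.

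In the rest of the proof, $W_n$ denotes $n^{-1/2}$ times the sum of the efficient scores $\zeta$ of the $n$ observations. We write $T:=\sum\log X_i$ and $S:=(\sum X_i,\sum1/X_i)$.

For Part (iii), note first that by (ii) the infimum of the power of $\phi^{(n)}_{p_0}$ is at least $\pi_\alpha(t)-o(1)$. For the upper bound, fix an interior null point and $t'>t$, and tilt its density by $\exp(\pm t'\zeta/\sqrt n)$. For large $n$ this gives GIG parameters $\vt_n^\pm$ with $\tau_{p_0}(\vt_n^\pm)\to\pm t'$. Their log-likelihood ratios with respect to the null point are $\pm t'W_n-t'^2/2+o(1)$. Under the null, the likelihood ratio of their equal mixture thus converges in law to $e^{-t'^2/2}\cosh(t'W)$, with $W$ standard normal. The limit has mean one, so the ratios are uniformly integrable. By the Neyman--Pearson lemma, the average power of $\phi_n$ at $\vt_n^\pm$ is at most $\pi_\alpha(t')+o(1)$. Let $t'\downarrow t$. The bound also applies to $\phi^{(n)}_{p_0}$, which gives the equality.

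For Part (iv), by (ii) and a subsequence argument, it suffices to show that
$$\limsup_n\E_{\vt_n}\phi_n\leq\pi_\alpha(\tau)\quad\text{whenever}\quad\tau_n:=\tau_{p_0}(\vt_n)\to\tau\in\R;$$
infinite limits are trivial. Rescaling the data preserves unbiasedness, so we keep the normalization $q(1/2)=0$. From now on $p,a,b,s,\zeta$ and $\E$ refer to $\vt_n$, and constants may depend on $p_0$ and $\tau$. By (\ref{point}) and Lemma \ref{trim}, $\zeta^2$ is uniformly integrable over $\Theta$. Lindeberg's theorem shows that $W_n$ is asymptotically standard normal.

Unbiasedness forces the power to equal $\alpha$, with zero $p$-derivative, at every interior null point. By completeness of $S$,
$$\E_0[\phi_n-\alpha\mid S]=\E_0[(\phi_n-\alpha)T\mid S]=0,$$
where $\E_0$ refers to $(p_0,1,1)$; see Lehmann and Romano (2005, Section 4.4). Now $W_n-T/\sqrt{n\Gamma}$ is a function of $S$, and hence so is $e^{-\tau_nW_n}d\Prob_{\vt_n}/d\Prob_{(p_0,1,1)}$. For any real function $Z_n$ of $S$ and any bounded $\kappa$, it follows that
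\begin{equation}\label{neyman}
\E\big[(\phi_n-\alpha)W_n^ie^{-\tau_nW_n}\kappa(Z_n)\big]=0,\qquad i=0,1,
\end{equation}
whenever the integrand is integrable. The factor $\kappa$ is needed because, near the boundary, tilting by $e^{-\tau_nW_n}$ may lead out of $\Theta$. We claim that, along a subsequence, there is a tight choice of $Z_n$ such that
\begin{equation}\label{UI}
\limsup_n\E\big[e^{-3\tau_nW_n/2}1\{|Z_n|\leq x\}\big]<\infty\qquad\text{for every }x>0.
\end{equation}

Suppose first that $s$ stays away from $0$. Then $s/\sqrt\Gamma$ is bounded, by (\ref{order}). By (\ref{subexp}), each exponential moment of $T_n':=(T-\E T)/\sqrt{n\Gamma}$ is bounded for large $n$. So $Z_n:=T_n'-W_n$ is tight and satisfies (\ref{UI}).

Suppose next that $s\to0$, and take $Z_n:=0$. Let $f_0$ be the density of $z=(\log X)/s$. Then $f_0(0)=1$, $|(\log f_0)'(0)|=s|p-(a-b)/2|\leq2$, and
$$-(\log f_0)''(z)=\tfrac12s^2\{(a+b)\cosh sz+(a-b)\sinh sz\}.$$
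Integrating $f_0$ over $[-1,1]$ gives $1\geq2e^{-s^2(a+b)/2}$, so $s^2(a+b)\geq1$. It follows that $p-p_0=(a-b)/2+O(s(a+b))$. In $\sqrt\Gamma\zeta$, the coefficient of $B_3$ is $-s^3$ and the other coefficients are $O(s^3)$. Therefore $\sqrt\Gamma\zeta''(z)=-s^2\sinh sz+O(s^3)\cosh sz$. Since $\tau_n/\sqrt n=(p-p_0)\sqrt\Gamma$, the function $f_1:=f_0\exp(-\frac32\tau_n\zeta/\sqrt n)$ satisfies, for large $n$ and all $z$,
$$-(\log f_1)''=\tfrac12s^2\big\{(1+O(s))(a+b)\cosh sz-\tfrac12(a-b)\sinh sz\big\}\geq\tfrac18 .$$
As $\log f_1$ and its derivative are bounded at $0$, we get $f_1(z)\leq Ce^{C|z|-z^2/16}$. The inequality $e^{-x}\leq1-x+x^2(1+e^{-x})$ and (\ref{tame}) now give
$$\int f_1\leq1+\frac Cn\int\zeta^2(f_0+f_1)\leq1+\frac Cn .$$
Taking $n$th powers proves (\ref{UI}).

Pass to a subsequence along which $(\phi_n,W_n,Z_n)$ converges in law to $(\phi,W,Z)$. Take $\kappa$ continuous with compact support. By (\ref{UI}), the integrand in (\ref{neyman}) is uniformly integrable for $i=0$. If $\tau\neq0$, the same holds for $i=1$, since $|w|e^{-\tau_nw}\leq C(1+e^{-5\tau_nw/4})$. Pass to the limit, and then let $\kappa\uparrow1$; dominated convergence applies because $W$ is standard normal. If $\tau=0$, we get $\E\phi=\alpha=\pi_\alpha(0)$. If $\tau\neq0$, we get
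$$\E[(\phi-\alpha)W^ie^{-\tau W}]=0,\qquad i=0,1.$$
So $w\mapsto\E[\phi\mid W+\tau=w]$ is a test for the mean of a normal variable of variance one. Its power equals $\alpha$ and has zero derivative at mean $0$, and equals $\E\phi$ at mean $\tau$. By the generalized Neyman--Pearson lemma, the two-sided Gaussian test is most powerful under these two constraints (Lehmann and Romano 2005, Section 4.2). Hence $\E\phi\leq\pi_\alpha(\tau)$.\cqfd

\noindent{\sc Proof of Proposition \ref{MM}.}
The density of $\log X$ is proportional to $e^{p_0y-\omega\cosh y}$, so $\sqrt\omega\log X$ converges in law to a standard normal variable. Rescale the sample so that $\bar X=\bar X_{-1}$. This multiplies $\hat\eta^2_{\rm MM}$ by a factor tending to $1$ in probability. After rescaling, the vector of the $Z_i:=\sqrt\omega\log X_i$ converges in law to a normal sample centered at its empirical mean. In terms of empirical covariances,
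$$\hat\eta^2_{\rm MM}=\frac{{\rm cov}(X,X+1/X)}{{\rm cov}(1/X,X+1/X)}=\frac{{\rm cov}(Z,Z^2)+o_{\rm P}(1)}{-{\rm cov}(Z,Z^2)+o_{\rm P}(1)}.$$
The limit of ${\rm cov}(Z,Z^2)$ is the third central moment of a normal sample, which is almost surely nonzero for $n\geq3$.\cqfd

\noindent{\sc Proof of Proposition \ref{sharp}.}
Put $t:=n^{-1/2}$ and $\beta:=t/\log n$, and consider
$$\vt_1:=(2+t,2,0),\qquad\vt_0:=(2,2-t,2\beta).$$
Expectations are taken under $\vt_1$. For a standard gamma law of shape $p>2$, the variances of $\log X$, $X$ and $1/X$ are $\psi'(p)$, $p$ and $(p-1)^{-2}(p-2)^{-1}$, where $\psi'$ is the trigamma function. The covariances of the pairs $(\log X,X)$, $(\log X,1/X)$ and $(X,1/X)$ are $1$, $-(p-1)^{-2}$ and $-(p-1)^{-1}$. Hence
$$\Gamma(p,2,0)=\psi'(p)-\frac1p-\frac{p-2}{2p(p-1)^2},$$
and $\tau_2(\vt_1)^2=J+O(t)$ with $J:=\psi'(2)-1/2>0$.

Let $g(y):=\log y-y/2$. For one observation, the likelihood ratio of $\vt_0$ to $\vt_1$ is proportional to $e^{-F}$, where $F:=tg(X)+\beta/X$. Let $F_1:=tg(X)+(\beta/X)1\{X>\beta\}$ and $F_2:=F_1-\E F_1$. The density of $X$ at $y$ is at most $y^{1+t}e^{-y}$, and $\beta^{-t}\to1$. Therefore
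$$\Prob(F\neq F_1)+|\E e^{-F}-\E e^{-F_1}|+\E|F_2|^3e^{|F_2|}=O(\beta^2+t^3)=O\Big(\frac1{n\log^2n}\Big).$$
Put $v:=n{\rm Var}F_1$. We have ${\rm Var}\,g(X)=J+O(t)$, ${\rm Cov}(g(X),X^{-1}1\{X>\beta\})\to-1/2$, and ${\rm Var}(X^{-1}1\{X>\beta\})\sim\log(1/\beta)\sim\frac12\log n$. Thus
\begin{equation}\label{v}
v=J-\frac{1+o(1)}{2\log n}.
\end{equation}
Outside an event of probability $O(\log^{-2}n)$, the log-likelihood ratio $\Lambda:=\log(d\Prob_{\vt_0}/d\Prob_{\vt_1})$ equals $-\sum_iF_2(X_i)-v/2+O(\log^{-2}n)$. By the Berry--Esseen theorem, its distribution function is within $O(\log^{-2}n)$ of the normal one with mean $-v/2$ and variance $v$.

For any $\lambda>0$,
$$\Prob_{\vt_1}(T>x)-\lambda\Prob_{\vt_0}(T>x)\leq\E(1-\lambda e^\Lambda)_+ .$$
The integrand is monotone in $\Lambda$ with values in $[0,1]$. For $\lambda:=e^{x\sqrt v-v/2}$, which is bounded, the right side is therefore $\Phi(\sqrt v-x)-\lambda\Phi(-x)+O(\log^{-2}n)$. If $\Delta$ denotes the supremum in the proposition, we conclude that
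$$(1+\lambda)\Delta\geq\Phi(\tau_2(\vt_1)-x)-\Phi(\sqrt v-x)-O(\log^{-2}n).$$
By (\ref{v}), the right side is at least $c/\log n$ for large $n$.\cqfd

\noindent{\bf References}
\begin{enumerate}
\item[] Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} {\bf 24}, 35--48.

\item[] Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2025). Stein's method of moments. \emph{Scand. J. Statist.}, doi:10.1111/sjos.70003.

\item[] Efron, B. and Tibshirani, R. (1996). Using specially designed exponential families for density estimation. \emph{Ann. Statist.} {\bf 24}, 2431--2461.

\item[] Ekstr\"om, M., Mirakhmedov, S. M. and Jammalamadaka, S. R. (2020). A class of asymptotically efficient estimators based on sample spacings. \emph{TEST} {\bf 29}, 617--636.

\item[] Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} {\bf 27}, 760--781.

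\item[] Fitzgerald, D. L. (2000). Statistical aspects of Tricomi's function and modified Bessel functions of the second kind. \emph{Stoch. Environ. Res. Risk Assess.} {\bf 14}, 139--158.

\item[] J\o rgensen, B. (1982). \emph{Statistical Properties of the Generalized Inverse Gaussian Distribution}. Springer.

\item[] Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{J. Econometrics} {\bf 207}, 285--306.

\item[] Koudou, A. E. and Ley, C. (2014). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. \emph{TEST} {\bf 23}, 708--724. arXiv:1306.2776.

\item[] Lehmann, E. L. and Romano, J. P. (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

\item[] Lindsey, J. K. (1974). Construction and comparison of statistical models. \emph{J. Roy. Statist. Soc. B} {\bf 36}, 418--425.

\item[] Shedden, M. and Ekvall, K. O. (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

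\item[] Yoshida, J. and Yoshida, N. (2022). Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. arXiv:2211.13871.
\end{enumerate}

\end{document}
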